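# EFFICIENT SIMULTANEOUS ESTIMATION OF EIGENVALUES IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of a normal covariance matrix are to be estimated, the eigenvectors being unknown, when the dimension and the degrees of freedom grow in proportion. The limit of the Fisher information of the sample eigenvalues is obtained in terms of a conformal map. The population eigenvalues are assumed bounded away from zero and infinity, and their limiting distribution satisfies a support condition which holds for every distribution with finite support. For regular parametric models of the spectrum, such as finitely many distinct eigenvalues with known multiplicities, this gives the exact asymptotic minimax risk under the sum of squared errors and an estimator which attains it. The answer is elementary when the clusters of sample eigenvalues are separated, but separation is not required.

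*Key words and phrases:* Wishart distribution, eigenvalues, squared error loss, Fisher information, asymptotic minimaxity, conformal map.

## 1. Introduction and summary

Let $S\sim W_p(k,\Sigma)$, where $k<p$ is allowed. Denote the eigenvalues of $\Sigma$ by $\lambda_1\ge\cdots\ge\lambda_p>0$ and those of $S$ by $l=(l_1,\ldots,l_p)$. We study the estimation of $\lambda$ under the loss

$$L(a,\lambda)=\sum_{i=1}^p(a_i-\lambda_i)^2. \tag{1.1}$$

Dey (1988) improved on multiples of $l$ under (1.1) by a shift proportional to the geometric mean. We ask how small the risk can be made. In a parametric model this depends on the Fisher information of $l$, and the obstacle is that the density of $l$ contains an integral over the orthogonal group.

For fixed $p$, the first order theory is in Anderson (1963), and Sheena (2014) calculated the information lost with the eigenvectors. For $p$ comparable with $k$, nonparametric estimators were given by El Karoui (2008), Ledoit and Wolf (2015), and Kong and Valiant (2017). Parametric spectra, in particular those with finitely many distinct eigenvalues, were treated by Mestre (2008), Rao *et al.* (2008), and Bai *et al.* (2010). There the error in the parameters is of order $1/p$, but we know of no determination of the best constant. The Cramér-Rao bound of Chhaibi *et al.* (2023) concerns a different model, with population eigenvalues drawn independently at random. Limiting likelihood ratios are known for spiked models; see Dharmawansa *et al.* (2014) and Johnstone and Onatski (2020). For general spectra, Guionnet and Zeitouni (2002) found the logarithm of the orthogonal integral up to $o(p^2)$, which is too coarse to give the information.

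Throughout, $p\to\infty$ and $p/k\to c\in(0,\infty)$. The $\lambda_i$ stay in a fixed compact subinterval of $(0,\infty)$, and their empirical distribution $H_p$ converges weakly to $H$. Put

$$\rho(dx)=cx^2H(dx),\qquad P(z)=\int\frac{\rho(dx)}{|z-x|^2},\qquad D=\{z\in\mathbb C:P(z)>1\}. \tag{1.2}$$

This open set is familiar from Silverstein and Choi (1995) and Biane (1997). Its components correspond to the clusters of sample eigenvalues. We assume that

$$\operatorname{supp}H\subset D. \tag{1.3}$$

This holds if $H$ has finite support, or a density bounded below on a finite union of intervals which carries it, since then $P=\infty$ on the support.

Map each component of $D$ conformally onto the unit disc by a function $f$ which is real on the real axis. For real $x,y$ in the same component, define

$$K(x,y)=\frac1{(x-y)^2}-\frac{f'(x)f'(y)}{\{f(x)-f(y)\}^2}+\frac{f'(x)f'(y)}{\{1-f(x)f(y)\}^2}, \tag{1.4}$$

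by continuity if $x=y$. For $x,y$ in different components, put $K(x,y)=(x-y)^{-2}$. Our main result is that, for continuous $h$, the information in $l$ along the path $\lambda_i+t\,h(\lambda_i)/p$ converges to

$$\tfrac12\iint K(x,y)h(x)h(y)\,H(dx)H(dy).$$

Section 2 shows that unbiased estimators of the power sums $\operatorname{tr}\Sigma^j$ together carry this much information. Section 3 shows that no function of $l$ carries more. In Section 4 we deduce, for regular parametric models, the exact asymptotic minimax risk under (1.1) and construct an efficient estimator. Section 5 gives numerical values.

Several tools are borrowed. Lemma 2.1 is a bound of Bhattacharyya (1946) type, based on a kernel analysed by Faraut and Korányi (1990). The description of fluctuations by cyclic tensors is due to Mingo and Speicher (2006). The Dirichlet integral in Section 2 reflects the covariance formula of Bai and Silverstein (2004) and the Gaussian free field; compare Dumitriu and Paquette (2018). The identity (3.4) is of Schwinger-Dyson type. Such identities have been used to expand group integrals at small coupling (Guionnet and Novak (2015)), whereas here no parameter is assumed small.

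## 2. Unbiased estimators of the power sums

Take $\Sigma=\operatorname{diag}(\lambda)$. For a statistic $T$ of finite variance, let $m(Y)$ be its mean when the covariance matrix is $Y$. Put $Y=\Sigma^{1/2}(I+\Delta)\Sigma^{1/2}$ with $\Delta$ symmetric, and let $m_j(\Delta)$ be the term of degree $j$ in the Taylor series of $m$.

For homogeneous polynomials of equal degree we use the inner product $\langle Z,\tilde Z\rangle=Z(\partial)\tilde Z$, where $\partial_{ab}=\frac12(1+\delta_{ab})\,\partial/\partial\Delta_{ab}$. For two monomials it is the sum, over all matchings of their factors, of products of

$$\langle\Delta_{ab},\Delta_{uv}\rangle=\tfrac12(\delta_{au}\delta_{bv}+\delta_{av}\delta_{bu}). \tag{2.1}$$

LEMMA 2.1. *Fix $d$ and let $k$ be large. With error terms depending only on $d$ and $k$:*

(i) $\operatorname{Var}T\ge\{1-O(1/k)\}\sum_{j=1}^d(2/k)^j\|m_j\|^2$.

(ii) *If $\phi$ is a polynomial of degree at most $d$, then $\operatorname{tr}\phi(\Sigma)$ has an unbiased estimator $T_\phi$. It is a polynomial of degree at most $d$ in $S$, it depends only on $l$, and its variance is $\{1+O(1/k)\}\sum_{j=1}^d(2/k)^j\|m_j\|^2$.*

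PROOF. Let $\mathcal L(\Delta)$ be the likelihood ratio of $Y$ to $\Sigma$. A normal integral gives

$$E\,\mathcal L(\Delta)\mathcal L(\tilde\Delta)=|I-\Delta\tilde\Delta|^{-k/2}=\exp\Big\{\frac k2\sum_{n\ge1}\frac{\operatorname{tr}(\Delta\tilde\Delta)^n}{n}\Big\}.$$

For small $\Delta$, expand $\mathcal L(\Delta)=\sum_j(\mathcal L_j,\Delta^{\otimes j})$ in mean square. Here $\mathcal L_j$ is a symmetric tensor whose entries are polynomials of degree at most $j$ in $S$. Comparison of coefficients shows that different $\mathcal L_j$ are uncorrelated, and that the covariance operator $A_j$ of $\mathcal L_j$ satisfies

$$j!\,(\Delta^{\otimes j},A_j\tilde\Delta^{\otimes j})=\sum_\tau\ \prod_{\gamma}\frac k2\operatorname{tr}(\Delta\tilde\Delta)^{|\gamma|}.$$

The sum is over permutations $\tau$ of $j$ letters, and the product is over the cycles $\gamma$ of $\tau$. Each product of traces equals $(\Delta^{\otimes j},\Pi\tilde\Delta^{\otimes j})$, where $\Pi$ permutes the $2j$ tensor indices and so has norm one. The identity permutation contributes $(k/2)^jI$. Hence

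$$\|j!\,(2/k)^jA_j-I\|\le\prod_{i<j}(1+2i/k)-1=O(1/k).$$

Put $t_j=E(T\mathcal L_j)$. Then $m_j=(t_j,\Delta^{\otimes j})$ and $\|m_j\|^2=j!\,|t_j|^2$. The projection of $T$ on the entries of $\mathcal L_j$ has variance $(t_j,A_j^{-1}t_j)$, which proves (i).

For (ii), let the $t_j$ be the Taylor coefficients of $\operatorname{tr}\phi(Y)$, and put $T_\phi=\sum_{j=0}^d(\mathcal L_j,A_j^{-1}t_j)$, with $A_0=1$. Its mean is $\operatorname{tr}\phi(Y)$ near $\Sigma$, and hence everywhere, since both are polynomials. By completeness of $S$, the statistic $T_\phi$ does not depend on the $\Sigma$ used to construct it, and it is orthogonally invariant. $\square$

For a continuous function $G$ of $j$ variables, define

$$W_j(G)=\sum_{i_1,\ldots,i_j}G(\lambda_{i_1},\ldots,\lambda_{i_j})\,\Delta_{i_1i_2}\Delta_{i_2i_3}\cdots\Delta_{i_ji_1}.$$

LEMMA 2.2. (i) *Let $\bar G$ be the average of $G$ over the $2j$ rotations and reflections of its arguments. Then*

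$$\|W_j(G)\|^2=2^{1-j}jp^j\Big\{\int\bar G^2\,dH^{\otimes j}+o(1)\Big\}.$$

(ii) *Let $Z$ be a sum, over $n$ free indices and with bounded coefficients, of monomials of a fixed form in which every one of these indices occurs. Then $\|Z\|^2=O(p^n)$.*

PROOF. In (i), each term arising from (2.1) glues the edges of one $j$-cycle to those of another. Every resulting class of vertices meets both cycles, so at most $j$ free indices remain. Exactly $j$ remain only for the $2j$ isomorphisms of the cycles, and each of these has weight $2^{-j}$. In (ii), two monomials are orthogonal unless they involve the same set of indices. $\square$

Write $\psi[x_1,\ldots,x_j]$ for the divided difference of $\psi$, and put

$$N(\psi)=\sum_{j\ge1}\frac1j\int\psi[x_1,\ldots,x_j]^2\,d\rho^{\otimes j}. \tag{2.2}$$

For a nonzero real polynomial this is a finite and positive sum.

THEOREM 2.1. *For every real polynomial $\phi$, $\operatorname{Var}T_\phi\to2N(\phi')$.*

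PROOF. For $m(Y)=\operatorname{tr}\phi(Y)$ we have $m_j=j^{-1}W_j(x_1\cdots x_j\,\phi'[x_1,\ldots,x_j])$, as one checks for $\phi=x^n$. Apply Lemmas 2.1(ii) and 2.2(i). $\square$

We now find the best information bound that these statistics provide. In the rest of this section $\rho$ may be any finite measure on $\mathbb R$ with compact support contained in its own set $D$. Let $\Gamma$ be the part of $\partial D$ in the open upper half-plane $\mathbb C^+$, with $\partial D$ positively oriented. Put

$$\zeta(z)=z+\int\frac{\rho(dx)}{z-x},\qquad \sigma(z,w)=\int\frac{\rho(dx)}{(z-x)(w-x)}=1-\frac{\zeta(z)-\zeta(w)}{z-w}.$$

LEMMA 2.3. *The set $D$ is bounded, has the form $\{x+iy:|y|<v(x)\}$, and has finitely many components. The set $\Gamma$ consists of finitely many arcs, smooth up to their ends and not tangent to the real axis there. On $\Gamma$ the function $\zeta$ is real and one-to-one, and $\zeta'\ne0$.*

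PROOF. Off the support, $P(x+iy)$ is analytic in $(x,y^2)$ with negative derivative in $y^2$. On each gap of the support, $P(x)$ is strictly convex. Since $D$ contains a neighbourhood of the support, only finitely many gaps contain points with $P\le1$. Thus $P(x)-1$ has finitely many zeros, each of order at most two, and the implicit function theorem gives the first two assertions.

Next, $\operatorname{Im}\zeta(z)=\{1-P(z)\}\operatorname{Im}z$. For $z,w\in\Gamma$,

$$\operatorname{Re}\{1-\sigma(z,w)\}=\frac12\int\Big|\frac1{z-x}-\frac1{\bar w-x}\Big|^2\rho(dx)>0.$$

This proves the last assertion. $\square$

THEOREM 2.2. *For every finite signed measure $\nu$ on $\operatorname{supp}\rho$,*

$$\sup_\psi\frac{(\int\psi\,d\nu)^2}{N(\psi)}=\iint K(x,y)\,\nu(dx)\nu(dy), \tag{2.3}$$

*where $\psi$ ranges over the nonzero real polynomials. Moreover,*

$$\int K(x,y)\,\rho(dx)=1,\qquad y\in\operatorname{supp}\rho. \tag{2.4}$$

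PROOF. *Step 1: a contour integral for $N$.* For a real polynomial $Q$, write

$$u=Q\circ\zeta=\phi+r,$$

where $\phi$ is a polynomial and $r$ is analytic off the support with $r(\infty)=0$. Since $\zeta(z)=z+O(1/z)$, every real polynomial $\phi$ arises in this way. Let $\psi=\phi'$. The formula

$$\psi[x_1,\ldots,x_j]=\frac1{2\pi i}\oint\frac{\psi(z)\,dz}{(z-x_1)\cdots(z-x_j)} \tag{2.5}$$

gives $N(\psi)=(2\pi i)^{-2}\oint\oint\psi(z)\psi(w)\kappa(z,w)\,dw\,dz$, where $\kappa=-\log(1-\sigma)$. We integrate over large circles with $|z|$ much larger than $|w|$.

In the inner integral $\psi$ may be replaced by $u'$, because $r'\kappa=O(w^{-3})$. Integration by parts then turns it into

$$\oint\frac{u(w)\,dw}{z-w}-\oint\frac{Q(\zeta(w))\,\zeta'(w)\,dw}{\zeta(z)-\zeta(w)}.$$

The first term is $2\pi i\,r(z)$. The second vanishes, because $\zeta(z)$ lies outside the image of the circle. Therefore $N(\psi)=(2\pi i)^{-1}\oint r\psi\,dz$.

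Suppose $G$ is analytic off the support, is real on the real axis and vanishes at infinity. Then $\oint Gr'\,dz=0$. Moving the contour to $\partial D$, where $u$ is real and $u(\bar z)=u(z)$, we get

$$\frac1{2\pi i}\oint G\psi\,dz=\frac1\pi\int_\Gamma\operatorname{Im}G\,du. \tag{2.6}$$

*Step 2: $N$ as a Dirichlet integral.* Let $\mathcal H$ be the completion of $C_c^\infty(\mathbb C^+)$ under $\mathcal E(U,V)=\pi^{-1}\int\nabla U\cdot\nabla V$. By Lemma 2.3, $\Gamma$ cuts $\mathbb C^+$ into Lipschitz domains, so the trace map from $\mathcal H$ to $L^2(\Gamma)$ is continuous.

Let $U_Q$ equal $\operatorname{Im}\phi$ in $D$ and $-\operatorname{Im}r$ outside $D$. The two values agree on $\Gamma$, so $U_Q\in\mathcal H$, and $U_Q$ is harmonic off $\Gamma$. On $\Gamma$ the outward normal derivative from inside exceeds that from outside by $\partial_n\operatorname{Im}u$, which equals $-du/ds$ by the Cauchy-Riemann equations. Green's formula gives

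$$\mathcal E(U_Q,V)=-\frac1\pi\int_\Gamma V\,du,\qquad V\in\mathcal H. \tag{2.7}$$

With $G=r$ in (2.6), it follows that $N(\psi)=\mathcal E(U_Q,U_Q)$.

*Step 3: the extremal function.* Let $x\in\operatorname{supp}\rho$. For $z$ in the component of $D$ containing $x$, put

$$\omega_x(z)=\frac1{z-x}-f'(x)\Big\{\frac1{f(z)-f(x)}+\frac{f(z)}{1-f(x)f(z)}\Big\}.$$

In the other components put $\omega_x(z)=1/(z-x)$. Then $\omega_x$ is analytic in $D$, and $-\omega_x'(y)=K(x,y)$. The expression in braces is real when $|f(z)|=1$. Hence $\omega_\nu=\int\omega_x\,\nu(dx)$ and $G_\nu(z)=\int(z-x)^{-1}\nu(dx)$ have the same imaginary part on $\partial D$.

Let $V_\nu$ equal $-\operatorname{Im}\omega_\nu$ in $D$ and $-\operatorname{Im}G_\nu$ outside $D$. In $D$ it is the harmonic extension of smooth boundary data, so $V_\nu\in\mathcal H$ by Dirichlet's principle. Taking $G=G_\nu$ in (2.6) and using (2.7), we obtain

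$$\int\psi\,d\nu=\mathcal E(U_Q,V_\nu). \tag{2.8}$$

We claim that $V_\nu$ is a limit of functions $U_Q$. Let $V$ be its component orthogonal to all of them. By (2.7), $\int_\Gamma VQ'(\zeta)\,d\zeta=0$ for every polynomial $Q$. Lemma 2.3 and the Weierstrass theorem show that $V$ has zero trace on $\Gamma$. But $V$ is harmonic off $\Gamma$, so $V=0$.

The supremum in (2.3) is therefore $\mathcal E(V_\nu,V_\nu)$. If $U_{Q_n}\to V_\nu$, the corresponding $\psi_n$ converge to $-\omega_\nu'$ in $L^2(D)$, and hence uniformly on the support. By (2.8),

$$\mathcal E(V_\nu,V_\nu)=-\int\omega_\nu'\,d\nu=\iint K\,d\nu\,d\nu.$$

Finally, $G_\rho=\zeta-z$ has imaginary part $-\operatorname{Im}z$ on $\partial D$. So $-\omega_\rho'=1$, which is (2.4). $\square$

## 3. Fisher information of the sample eigenvalues

Let $h$ be continuous, and let $h_1,\ldots,h_p$ satisfy $\max_i|h_i-h(\lambda_i)|\to0$. Let $I_p$ be the Fisher information about $t$ in $l$, at $t=0$, when the population eigenvalues are $\lambda_i+th_i/p$. The score of $l$ is the conditional mean, given $l$, of the score of $S$. Consequently

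$$I_p=\max\Big\{\Big(\frac1p\sum_ih_i\frac{\partial m}{\partial\lambda_i}\Big)^2:\ T=T(l),\ \operatorname{Var}T\le1\Big\}. \tag{3.1}$$

The maximizing statistic may depend on $p$ in an arbitrary way. The next two lemmas show that the derivatives of its mean nevertheless behave like those of $\operatorname{tr}\phi(\Sigma)$, with $\phi$ analytic in $D$.

LEMMA 3.1. *Let $T_p$ be functions of $l$ with $\operatorname{Var}T_p\le1$. Every subsequence has a further subsequence for which there are real symmetric functions $F_j\in L^2(\rho^{\otimes j})$, $j\ge1$, such that*

$$\sum_{j\ge1}\frac1j\int F_j^2\,d\rho^{\otimes j}\le\frac12, \tag{3.2}$$

$$\frac1p\sum_ih_i\frac{\partial m}{\partial\lambda_i}\to\int hF_1\,dH, \tag{3.3}$$

*and, almost everywhere for $j\ge2$,*

$$(x_1-x_2)F_j(x_1,\ldots,x_j)=F_{j-1}(x_1,x_3,\ldots,x_j)-F_{j-1}(x_2,x_3,\ldots,x_j). \tag{3.4}$$

PROOF. Let $\xi_{ab}=(\lambda_a\lambda_b)^{-1/2}\partial_{ab}$ be the corresponding derivatives with respect to $Y$. Define

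$$\Phi_j(G)=2^{j-1}p^{-j}\{W_j(G)(\xi)\,m\}(\Sigma)=2^{j-1}p^{-j}\Big\langle W_j\Big(\frac G{x_1\cdots x_j}\Big),m_j\Big\rangle.$$

By Lemmas 2.1(i) and 2.2(ii), $\|m_j\|=O(p^{j/2})$ and $|\Phi_j(G)|\le C_j\sup|G|$. Pass to a subsequence along which every $\Phi_j$ converges weakly and every $(2/k)^j\|m_j\|^2$ has a limit $v_j$. Then $\sum v_j\le1$. The Cauchy-Schwarz inequality and Lemma 2.2(i) give

$$\lim\Phi_j(G)^2\le\frac{jv_j}2\int\frac{G^2}{\prod_icx_i^2}\,dH^{\otimes j}.$$

Hence $\lim\Phi_j(G)=\int GF_j\,dH^{\otimes j}$ with $\int F_j^2\,d\rho^{\otimes j}\le jv_j/2$. This proves (3.2). The left side of (3.3) differs from $\Phi_1(h)$ by $o(p^{-1/2}\|m_1\|)=o(1)$, which proves (3.3).

The function $m$ is orthogonally invariant, so its gradient commutes with $Y$:

$$\sum_e(Y_{ae}\,\xi_{eb}m-Y_{eb}\,\xi_{ae}m)=0.$$

Put $a=i_1$ and $b=i_2$. Apply $\xi_{i_2i_3}\cdots\xi_{i_ji_1}$, multiply by $G(\lambda_{i_1},\ldots,\lambda_{i_j})$, sum over all indices, and set $Y=\Sigma$. The terms in which no derivative falls on the explicit factor $Y$ add up to $W_j((x_1-x_2)G)(\xi)\,m$. When a factor $\xi_{uv}$ falls on $Y$, the pair $\xi_{ab}\xi_{uv}$ of the cycle is replaced by

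$$\tfrac12(\delta_{ua}\xi_{vb}+\delta_{va}\xi_{ub}-\delta_{ub}\xi_{av}-\delta_{vb}\xi_{au}).$$

Exactly two of these deltas are identically one: $\delta_{va}$ for the last factor and $\delta_{ub}$ for the first. They contribute

$$\frac p2\{W_{j-1}(G_1)-W_{j-1}(G_2)\}(\xi)\,m,\qquad G_n=\int G\,H_p(dx_n).$$

Every other term has the form $\langle Z,m_{j-1}\rangle$, where $Z$ is a sum with bounded coefficients over only $j-1$ free indices. Two edges of the cycle have been removed and one inserted, so at most one of these indices is absent from the monomial. Summing over an absent index multiplies the coefficients by at most $p$. Lemma 2.2(ii) therefore gives $\|Z\|^2=O(p^2p^{j-2})$, and the term is $O(p^{j-1/2})$. We conclude that

$$\Phi_j((x_1-x_2)G)=\Phi_{j-1}(G_2)-\Phi_{j-1}(G_1)+o(1).$$

Since $G_n\to\int G\,H(dx_n)$ uniformly, (3.4) follows.

By construction $F_j$ is invariant under cyclic shifts, and by (3.4) it is symmetric in $(x_1,x_2)$. Hence it is symmetric. $\square$

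LEMMA 3.2. *Assume (1.3), and let real symmetric functions $F_j$ satisfy (3.2) and (3.4). Then there is an analytic function $\psi$ on $D$, real on the real axis, such that $F_j=\psi[x_1,\ldots,x_j]$ almost everywhere for all $j$.*

PROOF. The function $\psi$ will be a Newton interpolation series with averaged nodes. The calculation is shortest in an algebra.

Let $\mathcal A$ consist of the sequences $w=(w_0,w_1,\ldots)$, where $w_0\in\mathbb C$ and $w_j$ is a complex symmetric function in $L^2(\rho^{\otimes j})$, with finite norm $\sum(1+j)\|w_j\|_{L^2}$. Under the symmetrized tensor product, written with a dot, $\mathcal A$ is a commutative Banach algebra with unit. By (3.2), the functional $F(w)=\sum_{j\ge1}\int F_jw_j\,d\rho^{\otimes j}$ is continuous.

Regard $a,b\in L^2(\rho)$ as elements of degree one. Write $\langle a\rangle=\int a\,d\rho$, and write $(z-x)a$ for the function $x\mapsto(z-x)a(x)$. Integrating (3.4) against $a(x_1)b(x_2)w_{j-2}(x_3,\ldots,x_j)$ shows that $F$ vanishes on the closed ideal generated by the elements $b\cdot\{\langle a\rangle+xa\}-a\cdot\{\langle b\rangle+xb\}$. We work in the quotient by this ideal. There, for every complex $z$,

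$$b\cdot\{\langle a\rangle-(z-x)a\}=a\cdot\{\langle b\rangle-(z-x)b\}. \tag{3.5}$$

Let $z\in D$. For small $\epsilon>0$ we have $P_\epsilon=\int(|z-x|^2+\epsilon)^{-1}d\rho>1$. The function $a=P_\epsilon^{-1}(|z-x|^2+\epsilon)^{-1}$ then satisfies

$$\langle a\rangle=1,\qquad\|(z-x)a\|_{L^2}<1, \tag{3.6}$$

since the square of this norm is at most $1/P_\epsilon$. For any $a$ satisfying (3.6), the geometric series

$$e(z)=a\cdot\{1-(z-x)a\}^{-1}$$

converges, and (3.5) gives

$$b=e(z)\cdot\{\langle b\rangle-(z-x)b\},\qquad b\in L^2(\rho). \tag{3.7}$$

Take for $b$ a function which satisfies (3.6) at a point $\tilde z$, and multiply by $\{1-(\tilde z-x)b\}^{-1}$. The result is

$$e(z)-e(\tilde z)=(z-\tilde z)\,e(z)\cdot e(\tilde z).$$

The case $\tilde z=z$ shows that $e(z)$ does not depend on the choice of $a$. One choice serves in a neighbourhood of $z$, so $e$ is analytic in $D$. By induction, $e[z_1,\ldots,z_j]=e(z_1)\cdots e(z_j)$.

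Now cut $\operatorname{supp}\rho$ into $O(1/\epsilon)$ Borel sets of diameter at most $\epsilon$. Choose a point $y_n$ in the $n$-th set, and let $b_n$ be $b$ times the indicator of that set. By (1.3) and (3.7),

$$b=\sum_n\langle b_n\rangle e(y_n)-\sum_ne(y_n)\cdot(y_n-x)b_n.$$

The second sum has norm at most $C\epsilon\sum_n\|b_n\|_{L^2}=O(\epsilon^{1/2})$. Letting $\epsilon\to0$ gives $b=\int b(y)e(y)\,\rho(dy)$.

Put $\psi=F\circ e$. For all $b_1,\ldots,b_j\in L^2(\rho)$ we now have

$$F(b_1\cdots b_j)=\int\psi[y_1,\ldots,y_j]\prod_ib_i(y_i)\,d\rho^{\otimes j},$$

so $F_j=\psi[x_1,\ldots,x_j]$. As the $F_j$ are real, $\psi(z)$ may be replaced by $\frac12\{\psi(z)+\overline{\psi(\bar z)}\}$. $\square$

THEOREM 3.1. *Suppose that $p/k\to c\in(0,\infty)$, that the $\lambda_i$ are bounded away from zero and infinity, that $H_p\to H$, and that (1.3) holds. Then, for $h$ and $h_i$ as above,*

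$$\lim I_p=\frac12\iint K(x,y)h(x)h(y)\,H(dx)H(dy).$$

PROOF. Let $\nu=hH$. Taking $T$ proportional to $T_\phi$ in (3.1) and using Theorem 2.1 gives

$$\liminf I_p\ge\frac{(\int\phi'\,d\nu)^2}{2N(\phi')}.$$

By Theorem 2.2, $\liminf I_p\ge\frac12\iint K\,d\nu\,d\nu$.

For the converse, apply Lemmas 3.1 and 3.2 to the maximizers in (3.1), along a subsequence on which $I_p$ tends to its upper limit. We obtain a function $\psi$, analytic in $D$, with

$$N(\psi)\le\tfrac12,\qquad\limsup I_p=\Big(\int\psi\,d\nu\Big)^2.$$

Let $D_s$, $N_s$ and $K_s$ correspond to the measure $s\rho$. The function $P$ is lower semicontinuous, so its minimum on the support exceeds one. Thus $\operatorname{supp}\rho\subset D_s$ when $s<1$ is close to one. Fix such an $s$, and take $s<t<1$. The closure of $D_t$ lies in $D$ and has connected complement. By Runge's theorem, real polynomials $\psi_n$ converge to $\psi$ uniformly on this closure.

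On $\partial D_t$ we have $sP=s/t$. Using this contour in (2.5),

$$\big\|(\psi-\psi_n)[x_1,\ldots,x_j]\big\|_{L^2((s\rho)^{\otimes j})}\le C(s/t)^{j/2}\sup_{\partial D_t}|\psi-\psi_n|.$$

Hence $N_s(\psi-\psi_n)\to0$. Theorem 2.2, applied to $s\rho$, yields

$$\Big(\int\psi\,d\nu\Big)^2\le N_s(\psi)\iint K_s\,d\nu\,d\nu\le\frac12\iint K_s\,d\nu\,d\nu.$$

Finally let $s\uparrow1$. The part of the support in a given component of $D$ lies eventually in a single component of $D_s$, and the latter increases to the former. By Carathéodory's kernel theorem, the suitably normalized conformal maps converge locally uniformly. The kernel (1.4) is analytic in both variables, so $K_s\to K$ uniformly on the support, diagonal included. $\square$

## 4. Asymptotically minimax estimators of eigenvalues

Consider the model

$$\Sigma=O\operatorname{diag}(\lambda(\theta))O^\top,\qquad\lambda_i(\theta)=g(x_i,\theta),\qquad\theta\in\Theta,$$

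where $O$ is an unknown orthogonal matrix. The set $\Theta\subset\mathbb R^q$ is compact and is the closure of its interior. The known points $x_1\le\cdots\le x_p$ lie in a compact set $\mathcal X\subset\mathbb R$, and their empirical distribution converges to $\pi$. Let $H_\theta$ be the image of $\pi$ under $g(\cdot,\theta)$, and let $\dot g$ be the gradient in $\theta$. We assume:

(A1) For $\theta$ in a neighbourhood of $\Theta$, $g$ is positive and strictly decreasing in $x$, and $g$ and $\dot g$ are jointly continuous.

(A2) On $\Theta$, the map $\theta\mapsto H_\theta$ is one-to-one and $B(\theta)=\int\dot g\dot g^\top d\pi$ is nonsingular.

(A3) Every $H_\theta$, $\theta\in\Theta$, satisfies (1.3).

With $K_\theta$ the kernel of $H_\theta$, define

$$J(\theta)=\frac12\iint K_\theta\big(g(x,\theta),g(y,\theta)\big)\,\dot g(x,\theta)\dot g(y,\theta)^\top\pi(dx)\pi(dy),$$

$$R(\theta)=\operatorname{tr}\{B(\theta)J(\theta)^{-1}\}.$$

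The matrix $J$ is positive definite by (2.3) and (A2).

The proposed estimator is as follows. Let $\hat\mu$ be the vector of the unbiased estimators $T_{x^j}/p$, $j\le d$, and let $\mu_p(\theta)$ be its mean. Let $C_d(\theta)$ be the limiting covariance matrix of $p\hat\mu$. It is given by Theorem 2.1, and it is continuous and positive definite. Let $\hat\theta$ minimize

$$\{\hat\mu-\mu_p(\theta)\}^\top C_d(\theta)^{-1}\{\hat\mu-\mu_p(\theta)\} \tag{4.1}$$

over a small compact neighbourhood of $\Theta$, and put $\delta^{(d)}=\lambda(\hat\theta)$. This is a weighted method of moments, in the spirit of Rao *et al.* (2008).

THEOREM 4.1. *Assume (A1)-(A3) and $p/k\to c\in(0,\infty)$.*

(i) *For every interior point $\theta_0$ of $\Theta$, with the infimum taken over all estimators,*

$$\lim_{M\to\infty}\liminf_{p\to\infty}\ \inf_\delta\ \sup_{|\theta-\theta_0|\le M/p,\ O}\ p\,E\,L(\delta,\lambda(\theta))\ge R(\theta_0).$$

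(ii) *If $d=d_p\to\infty$ slowly enough, then $p\,E\,L(\delta^{(d)},\lambda(\theta))\to R(\theta)$ uniformly in $\theta\in\Theta$ and $O$.*

*In particular, $p$ times the minimax risk converges to $\max_\Theta R(\theta)$.*

PROOF. Let $I_p(\theta)$ be the information matrix of $l$ for the parameter $p\theta$. By (A1), $\dot g(\cdot,\theta)$ is a continuous function of $g(\cdot,\theta)$. Theorem 3.1 therefore gives $I_p(\theta_p)\to J(\theta)$ whenever $\theta_p\to\theta$ in $\Theta$. This implies that $J$ is continuous and that the convergence is uniform.

(i) Averaging an estimator over the orthogonal group does not increase its maximum risk. So we may suppose that $\delta$ depends only on $l$.

Write $\theta=\theta_0+u/p$, and let $\Lambda$ be the $p\times q$ Jacobian of $\lambda$ at $\theta_0$. Then $\Lambda^\top\Lambda/p\to B(\theta_0)$, and $p\,|\lambda(\theta)-\lambda(\theta_0)-\Lambda u/p|^2\to0$ uniformly for $|u|\le M$. With $\hat u=p(\Lambda^\top\Lambda)^{-1}\Lambda^\top\{\delta-\lambda(\theta_0)\}$,

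$$p\,|\delta-\lambda(\theta_0)-\Lambda u/p|^2\ge(\hat u-u)^\top(\Lambda^\top\Lambda/p)(\hat u-u).$$

Give $u$ a smooth prior density supported in $|u|\le M$, with information matrix $I_0=O(M^{-2})$. The van Trees inequality (see Gill and Levit (1995)) states that

$$E(\hat u-u)(\hat u-u)^\top\ge\{E\,I_p(\theta_0+u/p)+I_0\}^{-1}.$$

Letting $p\to\infty$ and then $M\to\infty$ proves (i).

(ii) Let $\mu(\theta)$ be the vector of the first $d$ moments of $H_\theta$, with Jacobian $\dot\mu$. By (A2) and the Weierstrass theorem, at each $\theta$ the Jacobian has rank $q$ for some $d$. Also, any two points of $\Theta$ are distinguished by some moment. By compactness, for all large $d$ the map $\mu$ is one-to-one and of rank $q$ on a compact neighbourhood of $\Theta$. Fix such a $d$. Since $\mu_p\to\mu$ in $C^1$, for large $p$ the maps $\mu_p$ have inverses with a common Lipschitz constant.

Let $\varepsilon=\hat\mu-\mu_p(\theta)$. Comparing (4.1) at $\hat\theta$ and at $\theta$ gives $|\hat\theta-\theta|\le C|\varepsilon|$. For $v=O(|\varepsilon|)$, the value of (4.1) at $\theta+v$ is $(\varepsilon-\dot\mu v)^\top C_d^{-1}(\varepsilon-\dot\mu v)+o(|\varepsilon|^2)$. Hence, uniformly in $\theta$ as $p\to\infty$ and $\varepsilon\to0$,

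$$\hat\theta-\theta=J_d^{-1}\dot\mu^\top C_d^{-1}\varepsilon+o(|\varepsilon|),\qquad J_d=\dot\mu^\top C_d^{-1}\dot\mu.$$

The coordinates of $p\varepsilon$ are centred polynomials of bounded degree in normal variables, with bounded variances. By hypercontractivity their fourth moments are bounded, so $p^2|\varepsilon|^2$ is uniformly integrable. It follows that, uniformly in $\theta$ and $O$,

$$p\,E\,L(\delta^{(d)},\lambda(\theta))\to R_d(\theta)=\operatorname{tr}\{B(\theta)J_d(\theta)^{-1}\}.$$

For $u\in\mathbb R^q$, let $\nu_u$ be the image of $u^\top\dot g\,d\pi$ under $g$. Then $u^\top J_du$ is the maximum of $(\int\psi\,d\nu_u)^2/\{2N(\psi)\}$ over polynomials of degree less than $d$. By Theorem 2.2, $J_d\uparrow J$. Dini's theorem shows that $R_d\downarrow R$ uniformly, and (ii) follows.

The last assertion follows from (i), (ii) and the continuity of $R$. $\square$

The main example is the classical model of multiple eigenvalues.

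COROLLARY 4.1. *Let $\Sigma$ have eigenvalues $\theta_1>\cdots>\theta_q>0$ with known multiplicities $p_a$, where $p_a/p\to w_a>0$. Let $\Theta$ be a compact subset of this region which is the closure of its interior. Put $\mathbf K=(K(\theta_a,\theta_b))$ and $\rho_a=cw_a\theta_a^2$. Then Theorem 4.1 holds with*

$$J_{ab}=\tfrac12w_aw_b\mathbf K_{ab},\qquad R(\theta)=2\sum_a(\mathbf K^{-1})_{aa}/w_a.$$

*If the $\theta_a$ lie in different components of $D$, then*

$$\mathbf K_{ab}=\frac1{(\theta_a-\theta_b)^2}\quad(a\ne b),\qquad\mathbf K_{aa}=\frac1{\rho_a}\Big\{1-\sum_{b\ne a}\frac{\rho_b}{(\theta_a-\theta_b)^2}\Big\}. \tag{4.2}$$

*Whether or not they do, $R_d(\theta)>R(\theta)$ for every finite $d\ge q$ when $q\ge2$.*

PROOF. Take $\mathcal X=\{1,\ldots,q\}$ and $g(a,\theta)=\theta_a$. Conditions (A1)-(A3) are immediate. Formula (4.2) follows from the definition of $K$ and from (2.4).

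Suppose $R_d=R$. Then $J_d=J$. By (2.8), the function $V_\nu$ for the unit mass $\nu$ at $\theta_1$ must equal some $U_Q$. Comparing the two outside $D$ gives

$$Q(\zeta(z))=\phi(z)+\frac1{z-\theta_1}.$$

The polynomial $Q$ is not constant, so the left side has a pole at $\theta_2$. The right side has none, which is a contradiction. $\square$

*Remark 4.1.* Under (4.2), the information $p^2J$ for $\theta$ has, to leading order, the entries

$$\frac{kp_a}{2\theta_a^2}-\frac{p_a}{2\theta_a^2}\sum_{b\ne a}\frac{p_b\theta_b^2}{(\theta_a-\theta_b)^2}\qquad\text{and}\qquad\frac{p_ap_b}{2(\theta_a-\theta_b)^2}$$

on and off the diagonal. These have the form of the two-term expansion for fixed $p$ (compare Sheena (2014)). Thus no terms of higher order in $p/k$ appear until two clusters merge. From then on the conformal map in (1.4) is needed.

*Remark 4.2.* For the eigenvalues of the precision matrix, Theorem 4.1 holds with the same proof when $B$ is replaced by $\int g^{-4}\dot g\dot g^\top d\pi$. The theorem also applies to the eigenvalues of a residual matrix $\Sigma_{11.2}$, among estimators based on the Wishart matrix $S_{11.2}$. The two sample problem is not treated here.

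## 5. Numerical studies

Take $q=2$ in Corollary 4.1, and put $\gamma=\theta_1-\theta_2$. The two eigenvalues lie in different components of $D$ exactly when $(\rho_1^{1/3}+\rho_2^{1/3})^3\le\gamma^2$. In that case (4.2) and (2.2) give

$$R=R_0+\frac{2c^2\theta_1^2\theta_2^2}{\gamma^2-\rho_1-\rho_2},\qquad R_2=R_0+\frac{(\rho_1+\rho_2)^2}{w_1w_2\gamma^2}.$$

Here $R_0=2c(\theta_1^2+\theta_2^2)$ is the constant for known eigenvectors, and $R_2$ is that of the estimator based on two moments. Table 1 evaluates these formulas for $w_1=w_2=1/2$, together with the percentage improvement $PI=100(R_2-R)/R_2$.

Table 1. Limits of $p$ times the risk.

| $(\theta_1,\theta_2)$ | $c$ | $R_0$ | $R$ | $R_2$ | $PI$ |
|---|---|---|---|---|---|
| (2, 1) | 0.10 | 1.000 | 1.107 | 1.250 | 11.5 |
| (4, 1) | 0.40 | 13.60 | 14.51 | 18.74 | 22.5 |
| (8, 1) | 0.75 | 97.5 | 100.4 | 146.0 | 31.2 |
| (25, 1) | 1.25 | 1565 | 1576 | 2628 | 40.0 |

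In these examples ignorance of the eigenvectors raises the attainable risk by at most 11 percent, and the efficient estimator removes more than half of the excess risk of the two-moment estimator.

## REFERENCES

Anderson, T. W. (1963). Asymptotic theory for principal component analysis, *Ann. Math. Statist.*, **34**, 122-148.

Bai, Z. D. and Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices, *Ann. Probab.*, **32**, 553-605.

Bai, Z. D., Chen, J. and Yao, J. (2010). On estimation of the population spectral distribution from a high-dimensional sample covariance matrix, *Aust. N. Z. J. Stat.*, **52**, 423-437.

Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation, *Sankhyā*, **8**, 1-14.

Biane, P. (1997). On the free convolution with a semi-circular distribution, *Indiana Univ. Math. J.*, **46**, 705-718.

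Chhaibi, R., Gamboa, F., Kammoun, S. and Velasco, M. (2023). Estimation of large covariance matrices via free deconvolution: computational and statistical aspects, arXiv:2305.05646.

Dey, D. K. (1988). Simultaneous estimation of eigenvalues, *Ann. Inst. Statist. Math.*, **40**, 137-147.

Dharmawansa, P., Johnstone, I. M. and Onatski, A. (2014). Local asymptotic normality of the spectrum of high-dimensional spiked F-ratios, arXiv:1411.3875.

Dumitriu, I. and Paquette, E. (2018). Spectra of overlapping Wishart matrices and the Gaussian free field, *Random Matrices Theory Appl.*, **7**, 1850003.

El Karoui, N. (2008). Spectrum estimation for large dimensional covariance matrices using random matrix theory, *Ann. Statist.*, **36**, 2757-2790.

Faraut, J. and Korányi, A. (1990). Function spaces and reproducing kernels on bounded symmetric domains, *J. Funct. Anal.*, **88**, 64-89.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound, *Bernoulli*, **1**, 59-79.

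Guionnet, A. and Novak, J. (2015). Asymptotics of unitary multimatrix models: the Schwinger-Dyson lattice and topological recursion, *J. Funct. Anal.*, **268**, 2851-2905.

Guionnet, A. and Zeitouni, O. (2002). Large deviations asymptotics for spherical integrals, *J. Funct. Anal.*, **188**, 461-515.

Johnstone, I. M. and Onatski, A. (2020). Testing in high-dimensional spiked models, *Ann. Statist.*, **48**, 1231-1254.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples, *Ann. Statist.*, **45**, 2218-2247.

Ledoit, O. and Wolf, M. (2015). Spectrum estimation: a unified framework for covariance matrix estimation and PCA in large dimensions, *J. Multivariate Anal.*, **139**, 360-384.

Mestre, X. (2008). Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates, *IEEE Trans. Inform. Theory*, **54**, 5113-5129.

Mingo, J. A. and Speicher, R. (2006). Second order freeness and fluctuations of random matrices: I. Gaussian and Wishart matrices and cyclic Fock spaces, *J. Funct. Anal.*, **235**, 226-270.

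Rao, N. R., Mingo, J. A., Speicher, R. and Edelman, A. (2008). Statistical eigen-inference from large Wishart matrices, *Ann. Statist.*, **36**, 2850-2885.

Sheena, Y. (2014). Inference on the eigenvalues of the covariance matrix of a multivariate normal distribution: geometrical view, *J. Statist. Plann. Inference*, **150**, 66-83.

Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices, *J. Multivariate Anal.*, **54**, 295-309.
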